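\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\VoI}{\mathbf{VoI}}
\newcommand{\prior}{\bar p}
\newcommand{\eps}{\varepsilon}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\lD}{\mathsf D}
\newcommand{\lV}{\mathsf V}
\newcommand{\lC}{\mathsf C}
\newcommand{\lM}{\mathsf M}

\title{The Number of Monotone Indices Needed to Value Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index of information is a real function of information structures that respects Blackwell's order. We determine how many indices are needed if the value of information to every agent with payoffs in $[0,1]$ is to be, up to an error~$\eps$, a nondecreasing function of them. No linearity or continuity is assumed. With two states and a fixed full-support prior, the number is of order $\eps^{-1/2}$. With $k\geq3$ equally likely states and small $\eps$, its \emph{logarithm} lies between $(c/\eps)^{(k-1)/2}$ and $(C/\eps)^{(k-1)/2}$, for absolute constants $c$ and $C$; other full-support priors only change~$c$. If a fixed multiplicative error is also tolerated, the logarithm is of order $\eps^{-(k-2)/2}$, for fixed $k\geq 3$ and prior. Finally, with many equally likely states, any list of indices that is not doubly exponential in $k$ is fooled completely: all its members weakly favor some structure that is almost worthless to an agent over one that is almost perfect for her.
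\end{abstract}

\section{Introduction}

Information is often graded without reference to the person who will use it. A forecaster receives a score, and a data set is described by its mutual information with the state or by its performance on standard tasks. Each such grade is an \emph{index}: a number that cannot go up when the information is garbled. What an agent gains from the information, however, depends on her own decision problem.

Blackwell's order \cite{Blackwell} records the comparisons on which all agents agree. No finite list of indices represents it exactly, even with two states \cite{Kuramochi}. One response is to restrict the set of agents \cite{Lehmann,Persico,CGS}. De Lara and Gossner \cite{DG} keep the agent arbitrary, and ask how the role of the information can be separated from that of the decision problem. They bound the value of information, above and below, by simple statistics of the posterior multiplied by constants that depend on the agent. For instance, the variance of the posterior gives the value up to a constant factor when the value function is smooth and curved at the prior. The factor is not uniform over agents.

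This leaves open how far the separation can go. Can a moderately long list of indices, computed once for all users, let every agent estimate what a piece of information is worth to her? We let each agent combine the indices as she likes, provided that a higher grade never lowers her estimate. For finitely many states and payoffs in $[0,1]$, we find the length of the shortest list that achieves an error~$\eps$, up to a constant factor in~$\eps$.

With two states, about $\eps^{-1/2}$ indices are necessary and sufficient. With $k\geq3$ states, the number is \emph{exponential} in $\eps^{-(k-1)/2}$. At the uniform prior, our constants do not depend on~$k$. The upper bound comes from brute force: one assembles a panel so large that every agent has a near copy in it, and reports the value of the information to each member. Our main result is the matching lower bound. From three states on, no choice of indices, linear or not, improves on brute force by more than a constant factor in accuracy.

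We then examine three ways of asking for less. First, we restrict attention to agents who are close to a given one and who all behave alike near the prior. The exponential lower bound persists. Second, we accept estimates up to a fixed factor, as in \cite{DG}, but the same factor for all agents. The number becomes exponential in $\eps^{-(k-2)/2}$, however large the factor. Third, we only ask the indices to tell almost worthless information from almost perfect information. With $k$ equally likely states, this takes a number of indices that is doubly exponential in~$k$.

The main lower bound rests on the duality between payoffs and beliefs used in \cite{DG}. We exhibit a small change in the distribution of posteriors from which an agent can gain only if her optimal actions nearby cover a two-dimensional piece of her action set. The action set has bounded area. Hence the gains from many such changes, made at different beliefs, cannot concentrate on a few of them. With two states there is no such constraint.

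Sect.~\ref{sec:model} sets up the model. Sect.~\ref{sec:results} states the bounds on the number of indices. Sect.~\ref{sec:many} treats many states through a guessing example. Sect.~\ref{sec:literature} discusses earlier work. Background and the remaining proofs are in the Appendix.

\section{Model, indices and the value of information}
\label{sec:model}

The set $K$ of states has $k\geq2$ elements, $\Delta\subset\RR^K$ is the simplex of beliefs, and the prior $\prior\in\Delta$ has full support. We put $\kappa=k\min_i\prior_i\in(0,1]$, so that $\kappa=1$ at the uniform prior. The usual scalar product and norm are $\sca{\cdot}{\cdot}$ and $\|\cdot\|$, and $[m]=\{1,\dots,m\}$.

\subsection*{Agents and information structures}

As in \cite{DG}, an action is a vector of payoffs indexed by states. An \emph{agent} is a nonempty compact convex set $A\subset[0,1]^K$ of actions, with \emph{value function} $v_A(q)=\max_{a\in A}\sca qa$. An \emph{information structure} is a probability distribution $\mu$ of posteriors on $\Delta$ with mean~$\prior$. Its \emph{value} to $A$ is
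\[
\VoI_A(\mu)=\int v_A\,d\mu-v_A(\prior).
\]
We write $\mu^{\rm null}$ for no information, $\mu^{\rm full}$ for full information, and $W_A=\VoI_A(\mu^{\rm full})$. Then $0\leq\VoI_A(\mu)\leq W_A\leq1$.

In Blackwell's order, $\mu\succeq\nu$ if $\VoI_A(\mu)\geq\VoI_A(\nu)$ for every agent. Equivalently, $\int g\,d\mu\geq\int g\,d\nu$ for every continuous convex function~$g$.

\subsection*{Indices}

An \emph{index} is any real function $I$ of information structures such that $\mu\succeq\nu$ implies $I(\mu)\geq I(\nu)$. Examples are mutual information, the variance of the posterior, the capacity of the underlying channel, the value to a benchmark agent, and any nondecreasing function of these.

Let $L\geq1$ and $\eps\geq0$. A list $I=(I_1,\dots,I_N)$ of $N\geq1$ indices is \emph{$(L,\eps)$-sufficient} for an agent $A$ if there is a nondecreasing function $\Phi_A:\RR^N\to\RR$ such that, for every $\mu$,
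\begin{equation}
\VoI_A(\mu)\leq\Phi_A\big(I(\mu)\big)\leq L\,\VoI_A(\mu)+\eps .
\label{eq:sufficient}
\end{equation}
We denote by $N_L(\eps)$ the length of the shortest list that is $(L,\eps)$-sufficient for all agents, and we put $N(\eps)=N_1(\eps)$. Sufficiency says exactly that a unanimous verdict of the indices can be trusted.

\begin{proposition}
\label{pr:unanimity}
A list $I$ is $(L,\eps)$-sufficient for $A$ if and only if, for all $\mu$ and $\nu$,
\begin{equation}
I_j(\mu)\geq I_j(\nu)\ \text{ for all } j\quad\Longrightarrow\quad\VoI_A(\nu)\leq L\,\VoI_A(\mu)+\eps .
\label{eq:unanimity}
\end{equation}
\end{proposition}

\begin{proof}
Since $\Phi_A$ is nondecreasing, \eqref{eq:sufficient} implies \eqref{eq:unanimity}. Conversely, take $\Phi_A(z)=\sup\{\VoI_A(\nu)\mid I(\nu)\leq z\}$, with $\sup\emptyset=0$.
\end{proof}

Thus $N(\eps)$ is also the least number of indices whose agreement certifies that Le Cam's deficiency \cite{Torgersen}, computed at the prior~$\prior$, is at most~$\eps$.

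Monotonicity of $\Phi_A$ is essential to our results. Without it, $O(\eps^{-(k-1)})$ indices suffice for fixed~$k$: a smoothed histogram of the posterior determines all values up to~$\eps$, and each smooth function is a difference of two convex ones. Such a list describes the information, but a higher entry is no longer good news.

\subsection*{An obstruction}

All our lower bounds use the next lemma. For $\beta=0$, it is the classical obstruction to small order dimension, due to Dushnik and Miller \cite{DM}.

\begin{lemma}
\label{lem:crown}
Let $\beta\geq0$, and let $(\mu_\omega,\nu_\omega)_{\omega\in\Omega}$ be finitely many pairs of information structures such that
\begin{equation}
\VoI_A(\nu_{\omega'})\leq\VoI_A(\mu_\omega)+\beta W_A\qquad\text{for every agent $A$ and all }\omega\neq\omega'.
\label{eq:cross}
\end{equation}
Put $\tilde\mu_\omega=(\mu_\omega+\beta\mu^{\rm full})/(1+\beta)$ and $\tilde\nu_\omega=(\nu_\omega+\beta\mu^{\rm null})/(1+\beta)$. Then each index ranks $\tilde\nu_\omega$ strictly above $\tilde\mu_\omega$ for at most one~$\omega$. If, moreover, there are agents $A_\omega$ with
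\begin{equation}
\VoI_{A_\omega}(\nu_\omega)>L\big(\VoI_{A_\omega}(\mu_\omega)+\beta\big)+(1+\beta)\eps\qquad\text{for all }\omega,
\label{eq:diagonal}
\end{equation}
then any list that is $(L,\eps)$-sufficient for all the $A_\omega$ has at least $|\Omega|$ members.
\end{lemma}

\begin{proof}
By \eqref{eq:cross}, $\tilde\mu_\omega\succeq\tilde\nu_{\omega'}$ whenever $\omega\neq\omega'$. An index $I$ that favored both $\tilde\nu_\omega$ and $\tilde\nu_{\omega'}$ would give the cycle
\[
I(\tilde\nu_\omega)>I(\tilde\mu_\omega)\geq I(\tilde\nu_{\omega'})>I(\tilde\mu_{\omega'})\geq I(\tilde\nu_\omega).
\]
Under \eqref{eq:diagonal}, we have $\VoI_{A_\omega}(\tilde\nu_\omega)>L\,\VoI_{A_\omega}(\tilde\mu_\omega)+\eps$. By Proposition~\ref{pr:unanimity}, a sufficient list then contains, for each $\omega$, an index that favors~$\tilde\nu_\omega$.
\end{proof}

\section{On the number of indices}
\label{sec:results}

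Subsect.~\ref{sec:accurate} deals with accurate estimates for all agents, Subsect.~\ref{sec:local} with agents whose behavior near the prior is known, and Subsect.~\ref{sec:factor} with estimates up to a constant factor.

\subsection{Accurate estimates}
\label{sec:accurate}

With two states, a short list exists.

\begin{proposition}[Two states]
\label{pr:two}
If $k=2$, then for every $\eps>0$,
\[
\tfrac12\sqrt{\kappa/\eps}-1\leq N(\eps)\leq\sqrt{1/\eps}+2 .
\]
\end{proposition}

A third state changes the picture.

\begin{theorem}[Three or more states]
\label{th:main}
There are absolute constants $0<c\leq1\leq C$ such that, for every $k\geq3$, every full-support prior and every $0<\eps\leq c\kappa$,
\begin{equation}
\Big(\frac{c\kappa}{\eps}\Big)^{\frac{k-1}2}\leq\log N(\eps)\leq\Big(\frac C\eps\Big)^{\frac{k-1}2}.
\label{eq:main}
\end{equation}
The upper bound holds for all $0<\eps\leq1$, with indices of the form $\VoI_B$ for benchmark agents~$B$.
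\end{theorem}

With three states, the list must therefore be exponentially long in $1/\eps$. At the uniform prior, the two bounds differ only by a constant factor in~$\eps$. Hence, if $N$ arbitrary indices achieve an error $\eps\leq c$, then some panel of at most $N$ benchmark agents achieves the error $(C/c)\eps$, whatever the number of states.

The lower bound uses only agents with finitely many pure actions and structures with finitely many signals. They are constructed without reference to the list, and each index detects at most one of them. The constant $c$ given by the proof is very small, and we make no attempt to optimize it.

\subsection{Confident, undecided and flexible agents}
\label{sec:local}

The estimates of \cite{DG} are driven by the shape of the value function near the prior. The agent is \emph{confident} if it is affine there, \emph{undecided} if it has a kink, and \emph{flexible} if it has a positive definite Hessian. One may hope that few indices suffice once this shape is known.

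Let the prior be uniform. For an agent $B$ and $t\in(0,1]$, let $\mathcal A(B,t)$ be the set of agents $(1-t)B+tA$, where the agent $A$ is a polytope and $v_A$ is affine on
\begin{equation}
\big\{q\in\Delta\mid\|q-\prior\|\leq1/(200\sqrt k)\big\}.
\label{eq:neighborhood}
\end{equation}
Such an agent faces the problem $B$ with probability $1-t$ and the problem $A$ with probability~$t$. On the neighborhood \eqref{eq:neighborhood}, her value function is $(1-t)v_B$ plus an affine function. For $t<1$, she is thus confident, undecided or flexible whenever $B$ is.

\begin{theorem}[Known behavior near the prior]
\label{th:local}
For every $t\in(0,1]$, there is $c_t>0$ with the following property. Let $k\geq3$, let the prior be uniform, let $B$ be any agent and let $0<\eps\leq c_t$. Then any list that is $(1,\eps)$-sufficient for all agents in $\mathcal A(B,t)$ has at least $\exp\big((c_t/\eps)^{(k-1)/2}\big)$ members.
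\end{theorem}

Suppose, for example, that $B$ is flexible. By \cite[Sect.~3.3]{DG}, $\VoI_B$ is at least a constant times the variance of the posterior. For $A$ as above, $\VoI_A$ is at most the probability of leaving \eqref{eq:neighborhood}, hence at most a constant times this variance. For small $t$, the single index $\VoI_B$ therefore gives the value of information to every agent in $\mathcal A(B,t)$ within a factor $1+O(t)$. By Theorem~\ref{th:local}, reducing the remaining error to $\eps$ takes exponentially many indices.

\subsection{Estimates up to a constant factor}
\label{sec:factor}

We return to all agents, and tolerate a multiplicative error.

\begin{theorem}[Constant factor]
\label{th:factor}
Fix $k\geq3$, a full-support prior and $L>1$. There are positive constants $c'$ and $C'$, depending on these data, such that for all small enough $\eps>0$,
\[
c'\eps^{-\frac{k-2}2}\leq\log N_L(\eps)\leq C'\eps^{-\frac{k-2}2}.
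\]
\end{theorem}

The exponent drops by exactly one half, whether the factor is $1.01$ or $1000$. The lower bound comes from confident agents. For them, information is worthless when the posteriors stay in the confidence set of \cite{DG}, on which the action chosen at the prior remains optimal. A multiplicative estimate must in effect locate the boundary of this convex set, which has dimension $k-2$.

\section{A guessing example with many states}
\label{sec:many}

The bounds above concern small errors. When states are numerous, the error of a list that is too short is almost as large as it can be.

\begin{theorem}[Many states]
\label{th:many}
For every $\eta\in(0,1/2)$, there is $c_\eta>0$ such that the following holds for all large enough $k$, at the uniform prior. For any list of fewer than $\exp(\exp(c_\eta k))$ indices, there are information structures $\mu,\nu$ and an agent $A$ with
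\[
I_j(\mu)\geq I_j(\nu)\ \text{ for all } j,\qquad\VoI_A(\mu)\leq\eta,\qquad\VoI_A(\nu)\geq1-\eta .
\]
\end{theorem}

Together with Theorem~\ref{th:main}, this shows that $\log\log N(\eps)$ is of order $k$ at the uniform prior, for every fixed $\eps\in(0,1)$.

Here and in the Appendix, the pairs in Lemma~\ref{lem:crown} are labeled by the words of a Gilbert--Varshamov code.

\begin{lemma}
\label{lem:code}
Let $m\geq8$ and $n\geq1$ be integers, and let $\alpha=8/m$. There is a set $\Omega\subset[m]^n$ of at least $e^{\alpha n}$ words, any two of which agree in fewer than $\alpha n$ positions.
\end{lemma}

\begin{proof}
Let $Z$ be the number of positions in which a uniform random word agrees with a given one. The probability that $Z\geq\alpha n$ is at most $8^{-\alpha n}\EE[8^Z]\leq8^{-\alpha n}e^{7n/m}\leq e^{-\alpha n}$. Take $\Omega$ maximal among the sets with the required agreement property. Every word agrees with some member of $\Omega$ in at least $\alpha n$ positions, so $|\Omega|e^{-\alpha n}\geq1$.
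\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Fix an integer $m\geq11/\eta$, and let $n=\lceil\exp(km^{-2m-1}/4)\rceil$. We describe states by $nm$ \emph{attributes} $\pi_{x,l}:K\to[m]$, for $x\in[n]$ and $l\in[m]$. Draw all their values independently and uniformly.

Fix $m$ distinct attributes and a value for each. By Hoeffding's inequality, the fraction of states that have these values lies between $m^{-m}/2$ and $3m^{-m}/2$, except with probability at most $2\exp(-km^{-2m}/2)$. There are at most $(nm)^mm^m$ such choices. For large $k$, we can therefore fix the attributes so that all the fractions are in this range. Then, given the values of any $m-1$ attributes, any other attribute takes each value with probability at most $3/m$.

Let $\Omega$ be given by Lemma~\ref{lem:code}, and let $\omega\in\Omega$. Both $\nu_\omega$ and $\mu_\omega$ draw $x\in[n]$ uniformly and announce it. Then $\nu_\omega$ discloses the attribute $\pi_{x,\omega_x}$ of the state, whereas $\mu_\omega$ discloses the $m-1$ attributes $\pi_{x,l}$ with $l\neq\omega_x$. The agent $A_\omega$ picks some $x'\in[n]$ and guesses the attribute $\pi_{x',\omega_{x'}}$. She earns $1$ if she is right and $0$ otherwise.

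With $\nu_\omega$ she is always right. With $\mu_\omega$, or with no information, she is right with probability at most $3/m$. Hence $\VoI_{A_\omega}(\nu_\omega)\geq1-3/m$ and $\VoI_{A_\omega}(\mu_\omega)\leq3/m$.

If $\omega'\neq\omega$, then $\mu_\omega$ discloses all that $\nu_{\omega'}$ does, unless $\omega_x=\omega'_x$. This exception concerns a fraction at most $8/m$ of the values of $x$, and for each of them an agent $A$ loses at most $W_A$. So \eqref{eq:cross} holds with $\beta=8/m$.

By Lemma~\ref{lem:crown}, for any list of fewer than $e^{8n/m}$ indices there is a word $\omega$ for which all the indices weakly favor $\tilde\mu_\omega$ over $\tilde\nu_\omega$. To $A_\omega$, the former is worth at most $11/m$, and the latter at least $(1-3/m)/(1+8/m)\geq1-11/m$. We conclude with $c_\eta=m^{-2m-1}/8$.
\end{proof}

\section{Related literature}
\label{sec:literature}

Measures of information that respect Blackwell's order are studied in \cite{FK,CK}, among many others. Complete or simpler rankings appear when one restricts the agents \cite{Lehmann,Persico,CGS} or passes to large samples \cite{MPST}. Following \cite{DG}, the papers \cite{Whitmeyer,DeLara} characterize when one agent values all information more than another does. We keep all agents and all structures, and count the indices.

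The number $N(\eps)$ is an approximate version of the dimension of a partial order \cite{DM}, or of the size of a multi-utility representation \cite{Ok}. The closest earlier result is that of Kuramochi \cite{Kuramochi}. He proves that the post-processing order of measurements, of which Blackwell's order is a special case, has infinite dimension on every nontrivial state space. A related impossibility for continuous, faithful monotones in resource theories is in \cite{DGKS}. These results concern exact representation, and do not separate two states from three. The lower bound in Proposition~\ref{pr:two} is a quantitative form of Kuramochi's result for two states. We know of no earlier exponential lower bound.

A qualitative gap between two and three states is known for indices that are linear in~$\mu$. With two states, every value function is a nonnegative mixture of two-action ones, up to an affine term, and this is used to compare forecasters \cite{Schervish,EGJK}. In dimension two or more, extremal convex functions are dense \cite{Johansen,Bronshtein78}, and \cite{KLST} meets an obstacle of this kind for multiclass scoring rules. The rigidity of triangles and simplices under approximation by Minkowski sums goes back to Shephard \cite{Shephard}; see \cite{BBY} for recent quantitative work. Lemma~\ref{lem:triangle} below belongs to this circle of ideas, and its last step is the argument behind Aleksandrov's maximum principle \cite[Chap.~1]{Gutierrez}. What we add is the combination of this rigidity with an area bound and a code. It gives the sharp count, and it applies to nonlinear indices.

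For fixed $k$, the upper bound in Theorem~\ref{th:main} follows from Bronshtein's estimate of the metric entropy of convex functions \cite{Bronshtein76}. We give a proof, by the usual multiscale coding applied to Moreau envelopes \cite{Moreau}, because we need a constant that does not depend on~$k$. Large metric entropy does not by itself force a long list. With two states there are already exponentially many distinguishable agents, yet Proposition~\ref{pr:two} holds. Finally, \cite{GORSS} counts the statistics needed to approximate convex functions of one variable by linear combinations with coefficients of either sign. That problem has no monotonicity requirement, and its answer is polynomial.

\appendix
\section{Appendix}

\subsection{Coordinates and change of prior}
\label{app:coordinates}

Let $H=\{x\in\RR^K\mid\sum_ix_i=0\}$, with the scalar product $(x|y)=\sca xy/k$ and the associated norm $|x|\leq\|x\|_\infty$. We represent the belief $q$ by $x=kq-\one\in H$. The uniform belief is the origin, and every point of $Q=\{x\in H\mid\|x\|_\infty\leq1\}$ is a belief.

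For $b\in\RR$ and $\xi\in H$, the action $b\one+\xi$ has expected payoff $b+(\xi|x)$. In these coordinates, the value function of an agent $A$ extends to the convex function
\[
f_A(x)=\max_{a\in A}\sca{(\one+x)/k}{a},\qquad x\in H .
\]
Its subgradients are projections on $H$ of points of $A$. They lie in $Q$, so $f_A$ is $1$-Lipschitz for~$|\cdot|$.

Let $\varphi_A$ be $f_A$ minus the expected payoff of an action that is optimal at the prior. This function is convex and nonnegative, and $\VoI_A(\mu)=\int\varphi_A\,d\mu$. At the uniform prior, an even lottery over $x$ and $-x$ is an information structure for every $x\in Q$. Hence
\begin{equation}
\varphi_A(x)+\varphi_A(-x)\leq2W_A\qquad\text{for all }x\in Q .
\label{eq:W}
\end{equation}

The next lemma reduces all lower bounds to the uniform prior.

\begin{lemma}
\label{lem:prior}
The number $N_L(\eps)$ at the prior $\prior$ is at least the number $N_L(\eps/\kappa)$ at the uniform prior.
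\end{lemma}

\begin{proof}
Products and quotients of vectors are taken coordinatewise. For $\mu$ with uniform mean, let $\mathcal T\mu$ be the image of the probability measure $k\sca\prior q\,\mu(dq)$ under $q\mapsto\prior q/\sca\prior q$. It has mean~$\prior$, and $\VoI_A(\mathcal T\mu)=k\,\VoI_{\prior A}(\mu)$ for every agent~$A$. So $\mathcal T$ preserves Blackwell's order.

For any agent $A'$, the set $A=\kappa A'/(k\prior)$ is an agent, and $\VoI_A(\mathcal T\mu)=\kappa\VoI_{A'}(\mu)$. Thus, if $I$ is $(L,\eps)$-sufficient for all agents at $\prior$, then $I\circ\mathcal T$ is $(L,\eps/\kappa)$-sufficient for all agents at the uniform prior.
\end{proof}

\subsection{Background on convex analysis}

\paragraph{Moreau envelope}
For a finite convex function $f$ on a Euclidean space, the envelope $e_f(z)=\min_x\big(f(x)+|z-x|^2/2\big)$ is convex \cite{Moreau}. If $Z$ is a random point with finite support and mean $z$, then
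\begin{equation}
0\leq\EE\,e_f(Z)-e_f(z)\leq\tfrac12\EE|Z-z|^2 .
\label{eq:smooth}
\end{equation}
To get the second inequality, use at $Z$ the point $x$ that is optimal at~$z$. If $g$ is another finite convex function and $\xi$ is a subgradient of $g$ at $x$, then $e_g(x+\xi)=g(x)+|\xi|^2/2$, while $e_f(x+\xi)\leq f(x)+|\xi|^2/2$. Hence
\begin{equation}
g(x)-f(x)\leq e_g(x+\xi)-e_f(x+\xi).
\label{eq:inverse}
\end{equation}

\paragraph{Sections of the cube}
By Vaaler's theorem \cite{Vaaler}, every $j$-dimensional linear subspace of $\RR^K$ meets $[-\frac12,\frac12]^K$ in a set of $j$-dimensional volume at least~$1$.

\paragraph{Entropy of convex sets}
By Bronshtein's theorem \cite{Bronshtein76}, for each bounded subset of $\RR^d$, $d\geq2$, there is a constant $C_0$ with the following property. For every $\rho>0$, its nonempty compact convex subsets can be split into at most $\exp(C_0\rho^{-(d-1)/2})$ classes of Hausdorff diameter at most~$\rho$.

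\subsection{Proofs of the results in Sect.~\ref{sec:results}}

\subsubsection{Two states}

\begin{proof}[Proof of Proposition~\ref{pr:two}]
We identify a belief with the probability $q\in[0,1]$ of the second state.

\emph{Upper bound.} For $y\in\RR$, put $F_\mu(y)=\int(q-y)^+\mu(dq)$. This function is convex, with slopes in $[-1,0]$, and $\mu\succeq\nu$ implies $F_\mu\geq F_\nu$. So $I_z(\mu)=e_{F_\mu}(z)$ is an index for each $z\in\RR$. Let $z$ range over a regular grid of $[-1,1]$ with $\lceil\eps^{-1/2}\rceil+1$ points. Its step is at most $2\sqrt\eps$.

Suppose that $I_z(\mu)\geq I_z(\nu)$ on the grid. Each point of $[-1,1]$ is the mean of a lottery over two adjacent grid points, with variance at most~$\eps$. By \eqref{eq:smooth}, $e_{F_\nu}\leq e_{F_\mu}+\eps/2$ on $[-1,1]$. By \eqref{eq:inverse}, $F_\nu\leq F_\mu+\eps/2$ on $[0,1]$.

A value function has slopes in $[-1,1]$. It is therefore an affine function plus $\int(q-y)^+\lambda(dy)$, for a positive measure $\lambda$ on $[0,1]$ of mass at most~$2$. We get $\VoI_A(\nu)-\VoI_A(\mu)=\int(F_\nu-F_\mu)\,d\lambda\leq\eps$, which is \eqref{eq:unanimity}.

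\emph{Lower bound.} Let the prior be uniform, and let $n$ be a positive integer with $4n^2\eps<1$. Cut $[0,1]$ into $n$ equal intervals, and start from the uniform distribution on their midpoints $y_1,\dots,y_n$. To obtain $\nu_i$, split the mass at $y_i$ equally between the ends of its interval. To obtain $\mu_i$, split all the other midpoints instead.

Then $\mu_i\succeq\nu_j$ for $i\neq j$. The agent with value function $\max(y_i,q)$ prefers $\nu_i$ to $\mu_i$ by $1/(4n^2)>\eps$. Lemma~\ref{lem:crown} with $\beta=0$ gives $N(\eps)\geq n$. We take the largest such $n$ and apply Lemma~\ref{lem:prior}.
\end{proof}

\subsubsection{Triangles and areas}

Let $P$ be a Euclidean plane, let $u_1,u_2,u_3\in P$ be unit vectors with zero sum, and let $T$ be their convex hull. The origin cuts $T$ into three triangles $T_i=\mathrm{co}\big(\{0\}\cup\{u_j\mid j\neq i\}\big)$, with centroids $-u_i/3$. The function
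\[
h(y)=\max_i\,(-2u_i|y)
\]
is linear on each of the three sectors bounded by the rays $\RR_+u_i$. It equals $1$ on the boundary of $T$, and $0\leq h(y)\leq2|y|$.

We define four lotteries with mean zero by the expectations that they give to a function $g$:
\[
\lD(g)=g(0),\qquad\lV(g)=\tfrac13\sum_ig(u_i),\qquad\lC(g)=\tfrac13\sum_ig(-u_i/3),\qquad\lM=\tfrac{11}{18}\lV+\tfrac7{18}\lD .
\]
For convex $g$, both $\lC(g)$ and $\lM(g)$ lie between $\lD(g)$ and $\lV(g)$. Also,
\begin{equation}
\lC(h)-\lM(h)=\tfrac23-\tfrac{11}{18}=\tfrac1{18}.
\label{eq:gain}
\end{equation}
The next lemma says that any convex function that prefers $\lC$ to $\lM$ has a whole disc of subgradients inside~$T$.

\begin{lemma}
\label{lem:triangle}
Let $g:P\to\RR$ be convex, with $\gamma=\lC(g)-\lM(g)>0$. There is a disc of radius $9\gamma$ in $P$ such that, for every $\xi$ in this disc, the function $g-(\xi|\cdot)$ attains its minimum over $P$, and does so only in the interior of~$T$.
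\end{lemma}

\begin{proof}
Subtracting an affine function from $g$ leaves $\gamma$ unchanged and translates the disc. We may thus assume that $g(0)=0$ and $g(u_1)=g(u_2)=g(u_3)=J$.

On each $T_i$, the function $R=Jh-g$ is concave and vanishes at the vertices, so it is nonnegative. By \eqref{eq:gain},
\[
\gamma=\frac J{18}-\frac13\sum_iR(-u_i/3).
\]
Hence $J\geq18\gamma$, and $R(-u_i/3)<J/6$ for each~$i$. For any $y\in T_i$, the centroid of $T_i$ is $y/3+2y'/3$ for some $y'\in T_i$. By concavity, $R(y)\leq3R(-u_i/3)<J/2$. It follows that $g>J/2$ on the boundary of~$T$.

Let $|\xi|\leq9\gamma\leq J/2$. The convex function $g-(\xi|\cdot)$ vanishes at the origin and is positive on the boundary of~$T$. It is therefore positive outside $T$ as well, and the claim follows.
\end{proof}

Now let $k\geq3$, and let the prior be uniform. Split $K$ into three blocks of at least $k/5$ states each. From here on, $P$ is the plane of the vectors of $H$ that are constant on each block. Then
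\begin{equation}
\|y\|_\infty\leq\sqrt5\,|y|\qquad\text{for all }y\in P .
\label{eq:plane}
\end{equation}
Given a radius $r>0$, a point $s\in H$ and a function $g$ on $H$, we put $g_s(y)=g(s+ry)$ for $y\in P$, and
\[
\gamma_s(g)=\lC(g_s)-\lM(g_s).
\]

\begin{lemma}
\label{lem:area}
Let $S$ be a finite subset of a translate of $P$. Suppose that the triangles $s+rT$, $s\in S$, are disjoint and contained in $Q/2$. Then, for every agent $A$,
\[
\sum_{s\in S}\big(\gamma_s(\varphi_A)^+\big)^2\leq r^2W_A^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the translate of $P$, and let $s\in S$ satisfy $\gamma_s(\varphi_A)>0$. By Lemma~\ref{lem:triangle} and rescaling, there is a disc in $P$, of radius $9\gamma_s(\varphi_A)/r$, such that for $\xi$ in this disc the function $\varphi_A-(\xi|\cdot)$ has minimizers over $\Pi$, all of them in $s+rT$. Since the triangles are disjoint, so are the discs.

Take $\xi\neq0$ in one of the discs, and let $y\in Q/2$ be a minimizer. By \eqref{eq:plane}, the point $y'=y+\xi/(2\sqrt5|\xi|)$ lies in $Q\cap\Pi$. Using \eqref{eq:W} and $\varphi_A\geq0$, we get
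\[
\frac{|\xi|}{2\sqrt5}\leq\varphi_A(y')-\varphi_A(y)\leq2W_A .
\]
So all the discs lie in the disc of radius $4\sqrt5\,W_A\leq9W_A$ around the origin. Comparing areas gives the result.
\end{proof}

\subsubsection{The main lower bound}

\begin{proof}[Proof of Theorem~\ref{th:local}]
We set
\[
m=\Big\lceil\frac{8\cdot10^{10}}{t^2}\Big\rceil,\qquad\alpha=\frac8m,\qquad\delta=\frac{2\cdot10^4\,m\sqrt\eps}t,\qquad r=\frac{t\delta}{10^5m},\qquad\Gamma=\frac{t\delta r}m .
\]
Then $\sqrt\alpha\leq10^{-5}t$ and $\eps=\Gamma/4000$. We assume that $\delta\leq1/50$, which is a bound on $\eps$ that depends only on~$t$. Distances are measured with~$|\cdot|$.

\medskip\noindent\emph{Step 1: centers and sites.}
Let $P^\perp$ be the orthogonal complement of $P$ in $H$. It has dimension $j=k-3$. Let $Y$ be a maximal $\delta$-separated subset of $P^\perp\cap Q/4$. We claim that $|Y|\geq(18\delta)^{-j}$. This is clear for $j=0$. For $j\geq1$, the set $P^\perp\cap Q/4$ has usual volume at least $2^{-j}$ by Vaaler's theorem. It is covered by $|Y|$ balls of usual radius $\delta\sqrt k$. As $k\leq4j$, each ball has volume at most $(2\pi ek\delta^2/j)^{j/2}\leq(9\delta)^j$, which proves the claim.

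Let $Z$ be a maximal $\delta$-separated subset of the disc $\{z\in P\mid|z|\leq1/50\}$. Then $|Z|\geq(50\delta)^{-2}$. Let $O\subset P$ be a disc of radius $1/100$ whose center has norm $1/20$. For a point $w\in O$, to be chosen in Step~5, the set of \emph{centers} is $X=w+Y+Z$. It is $\delta$-separated, each center has norm at least $1/50$, and
\begin{equation}
n=|X|=|Y|\,|Z|\geq(50\delta)^{-(k-1)}.
\label{eq:n}
\end{equation}

Let $u\in P$ be a unit vector orthogonal to $u_1$. To each center $x$ we attach the $m$ \emph{sites} $s(x,l)=x+3lru$, for $l\in[m]$. The triangle $s(x,l)+rT$ lies within distance $(3m+1)r\leq\delta/4$ of~$x$. Sites with the same center are at least $3r$ apart. Hence the $nm$ triangles are disjoint. By \eqref{eq:plane}, they lie in $Q/2$, because $\frac14+\sqrt5\,(\frac1{20}+\frac1{100}+\frac1{50}+\frac\delta4)\leq\frac12$.

\medskip\noindent\emph{Step 2: the information structures.}
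Let $\Omega\subset[m]^X$ be given by Lemma~\ref{lem:code}. A word $\omega$ selects the set $S_\omega=\{s(x,\omega_x)\mid x\in X\}$, with one site for each center. Let $\bar s$ be the average of all sites. We define $\mu_\omega$ and $\nu_\omega$ by
\begin{align*}
\int g\,d\mu_\omega&=\frac12g(-\bar s)+\frac1{2nm}\Big(\sum_{s\in S_\omega}\lM(g_s)+\sum_{s\notin S_\omega}\lV(g_s)\Big),\\
\int g\,d\nu_\omega&=\frac12g(-\bar s)+\frac1{2nm}\Big(\sum_{s\in S_\omega}\lC(g_s)+\sum_{s\notin S_\omega}\lD(g_s)\Big),
\end{align*}
where $s$ ranges over sites. These are probability measures on $Q$ with mean zero, hence information structures.

\medskip\noindent\emph{Step 3: different words.}
Let $\omega\neq\omega'$, and let $A$ be any agent. On convex functions, $\lD$ is the worst of the four lotteries and $\lV$ is the best. So $\nu_{\omega'}$ can do better than $\mu_\omega$ only at the sites of $S_\omega\cap S_{\omega'}$, of which there are at most $\alpha n$. The sites lie in $|Y|$ translates of~$P$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:area},
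\begin{align*}
\VoI_A(\nu_{\omega'})-\VoI_A(\mu_\omega)&\leq\frac1{2nm}\sum_{s\in S_\omega\cap S_{\omega'}}\gamma_s(\varphi_A)^+\leq\frac{\sqrt{\alpha n}\,\sqrt{|Y|}\;rW_A}{2nm}\\
&=\frac{\sqrt\alpha\,rW_A}{2m\sqrt{|Z|}}\leq25\sqrt\alpha\,\frac{\delta r}m\,W_A\leq\frac\Gamma{4000}\,W_A .
\end{align*}
Thus \eqref{eq:cross} holds with $\beta=\eps$.

\medskip\noindent\emph{Step 4: an agent for each word.}
We build an agent who is undecided among three actions at the sites of $S_\omega$, and confident at all other sites. Extend $h$ to $H$ by the same formula, and put
\[
\psi_x(y)=(x|y)-\frac{|x|^2}2+\frac\delta{12}\,h\big(y-s(x,\omega_x)\big),\qquad f_\omega=\max\Big(0,\ \max_{x\in X}\psi_x\Big).
\]
The function $f_\omega$ is a maximum of finitely many affine functions $b+(\xi|\cdot)$ with $|b|+\|\xi\|_\infty\leq\frac18+\frac12+\delta\leq1$. So $(1+f_\omega)/2$ is the value function of a polytope $A_\omega\subset[0,1]^K$.

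We claim that $f_\omega(y)=\psi_x(y)$ when $|y-x|\leq\delta/4$. Let $x'$ be another center, at distance $\rho\geq\delta$ from~$x$. Then $|y-x|\leq\rho/4$, $|y-x'|\geq3\rho/4$ and $|y-s(x',\omega_{x'})|\leq3\rho/2$. Therefore
\[
\psi_x(y)-\psi_{x'}(y)\geq\frac{|y-x'|^2-|y-x|^2}2-\frac\delta6\cdot\frac{3\rho}2\geq\frac{\rho^2}4-\frac{\rho^2}4=0 .
\]
Moreover $\psi_x(y)\geq|x|^2/2-|x|\delta/4\geq0$, since $\delta\leq|x|$. This proves the claim.

If $|y|\leq1/200$, then $|y|\leq|x|/4$ for every center $x$, and $\psi_x(y)\leq-\frac{|x|^2}4+\frac\delta6\cdot\frac{3|x|}2\leq0$. So $f_\omega$ vanishes on the neighborhood \eqref{eq:neighborhood}, and the agent $B_\omega=(1-t)B+tA_\omega$ belongs to $\mathcal A(B,t)$.

The vectors $\pm u$ are at distance at least $1/2$ from the three rays $\RR_+u_i$. For every integer $l\neq0$, the function $h$ is thus linear on the disc of $P$ with center $3lru$ and radius~$r$. By the claim, $f_\omega$ is affine on $s+rT$ for each site $s\notin S_\omega$. For $s\in S_\omega$, the claim and \eqref{eq:gain} give $\gamma_s(f_\omega)=\delta r/216$. We obtain
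\begin{equation}
\VoI_{A_\omega}(\nu_\omega)-\VoI_{A_\omega}(\mu_\omega)=\frac12\cdot\frac n{2nm}\cdot\frac{\delta r}{216}=\frac{\Gamma}{864\,t}.
\label{eq:witness}
\end{equation}

\medskip\noindent\emph{Step 5: the choice of $w$.}
We choose $w$ so that $B$ hardly distinguishes $\mu_\omega$ from $\nu_\omega$. Let $g=f_B$. Each site has the form $w+s_0$, where $s_0$ does not depend on~$w$. For $y\in P$, let $\bar g(y)$ be the average of $g(w+s_0+y)$ over $w\in O$.

The gradient of $\bar g$ at $y$ is the average, over a translate of $O$, of the gradient of $g$ along $P$, whose norm is at most~$1$. The symmetric difference of $O+y$ and $O+y'$ has area at most $(400/\pi)|y-y'|\leq128|y-y'|$ times that of~$O$. So the gradient of $\bar g$ is $128$-Lipschitz, and $\frac13\sum_i\bar g(ru_i)-\bar g(0)\leq64r^2$.

Averaging over $s_0$, we find a point $w\in O$ for which the average over all sites of $\lV(g_s)-\lD(g_s)$ is at most $64r^2$. With this $w$, for every $\omega$,
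\begin{equation}
\VoI_B(\mu_\omega)-\VoI_B(\nu_\omega)\leq32r^2=\frac\Gamma{3125}.
\label{eq:background}
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
We have $\VoI_{B_\omega}=(1-t)\VoI_B+t\VoI_{A_\omega}$. By \eqref{eq:witness} and \eqref{eq:background},
\[
\VoI_{B_\omega}(\nu_\omega)-\VoI_{B_\omega}(\mu_\omega)\geq\frac\Gamma{864}-\frac\Gamma{3125}>\frac{3\Gamma}{4000}=3\eps\geq\beta+(1+\beta)\eps .
\]
This is \eqref{eq:diagonal} with $L=1$. By Lemma~\ref{lem:crown}, a sufficient list has at least $e^{\alpha n}$ members. By \eqref{eq:n} and $k-1\geq2$, we have $\alpha n\geq\big(\sqrt\alpha/(50\delta)\big)^{k-1}$. The theorem follows, since $\alpha$ and $\delta/\sqrt\eps$ depend only on~$t$.
\end{proof}

\subsubsection{Accurate estimates}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound follows from Theorem~\ref{th:local} with $t=1$ and from Lemma~\ref{lem:prior}.

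For the upper bound, we sort agents into classes within which value functions differ by at most $\eps/2$ on~$\Delta$. This is enough. Indeed, pick one agent $B$ in each class and use $\VoI_B$ as an index. If $A$ is in the class of $B$ and $\VoI_B(\mu)\geq\VoI_B(\nu)$, then $\VoI_A(\nu)-\VoI_A(\mu)\leq\int(v_A-v_B)\,d(\nu-\mu)\leq\eps$.

Let $\Sigma=\{z\in H\mid z_i\geq-2\text{ for all }i\}$, and let $G_j=\Sigma\cap2^{-j}\mathbb Z^K$ for $j\geq0$. Then
\[
|G_j|=\binom{2k2^j+k-1}{k-1}\leq\big(e(4\cdot2^j+1)\big)^{k-1}\leq(14\cdot2^j)^{k-1}.
\]
Given $z\in\Sigma$, consider the polytope of the $y\in H$ with $\lfloor2^jz_i\rfloor\leq2^jy_i\leq\lceil2^jz_i\rceil$ for all~$i$. At a vertex, at least $k-1$ coordinates are at one of their bounds. Since the coordinates sum to zero, the vertex belongs to~$G_j$. So $z$ is the mean of a random point $Z\in G_j$ whose coordinates each stay in an interval of length $2^{-j}$. In particular, $\EE|Z-z|^2\leq4^{-j}/4$.

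Let $e_A$ be the Moreau envelope of $f_A$ on~$H$. Let $J$ be the least integer with $4^J\geq9/(4\eps)$, so that $2^J\leq3/\sqrt\eps$. We put two agents in the same class if they have the same integers
\[
\lfloor4^je_A(z)\rfloor,\qquad z\in G_j,\quad0\leq j\leq J .
\]
By \eqref{eq:smooth}, the integers of level $j$ confine $e_A(z)$, for every $z\in\Sigma$, to an interval of length $\frac98 4^{-j}$.

We draw two consequences. First, within a class the envelopes differ by at most $\frac984^{-J}\leq\eps/2$ on~$\Sigma$. If $x$ is a belief and $\xi\in Q$, then $x+\xi\in\Sigma$. By \eqref{eq:inverse}, the value functions differ by at most $\eps/2$.

Second, given the integers of level $j$, each integer of level $j+1$ can take at most six values. At level $0$ there are at most five values, because $-1\leq f_A\leq2$ on $\Sigma$ and $f_A-\frac12\leq e_A\leq f_A$. The logarithm of the number of classes is therefore at most
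\[
\log6\;\sum_{j=0}^J(14\cdot2^j)^{k-1}\leq4\,(42/\sqrt\eps)^{k-1}\leq(168^2/\eps)^{\frac{k-1}2}.\qedhere
\]
\end{proof}

\subsubsection{Estimates up to a constant factor}

\begin{proof}[Proof of Theorem~\ref{th:factor}]
\emph{Upper bound.} We view $\varphi_A$ as a function on~$\Delta$. It takes values in $[0,1]$, vanishes at the prior, and is $\sqrt k$-Lipschitz for~$\|\cdot\|$. Put $b=L^{1/4}$ and $\tau_j=b^j\eps/(b+b^3)$, for $j$ from $0$ up to the first integer with $\tau_j\geq1$. Put $\rho_j=(b-1)\tau_j/\sqrt k$.

For each $j$, apply Bronshtein's theorem to $\Delta$ with $\rho=\rho_j$. Say that two agents have the same type if, for each $j$, their sublevel sets at height $\tau_j$ are in the same class. The logarithm of the number of types is at most $C_0\sum_j\rho_j^{-(k-2)/2}\leq C'\eps^{-(k-2)/2}$, since the series is geometric.

Let $A$ and $B$ have the same type. Given $q\in\Delta$, let $j$ be the least integer with $\varphi_B(q)\leq\tau_j$. Then $q$ is within distance $\rho_j$ of $\{\varphi_A\leq\tau_j\}$, so
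\[
\varphi_A(q)\leq b\tau_j\leq b^2\varphi_B(q)+b\tau_0 .
\]
Integrating, and then exchanging $A$ and $B$, we get
\[
\VoI_A\leq b^2\VoI_B+b\tau_0\leq b^4\VoI_A+(b^3+b)\tau_0=L\,\VoI_A+\eps .
\]
This is \eqref{eq:sufficient}, so one index $\VoI_B$ for each type is enough.

\emph{Lower bound.} By Lemma~\ref{lem:prior}, we may take the prior uniform. We use the coordinates of \S\ref{app:coordinates}. Put $m=\lceil96kL\rceil$, $\alpha=8/m$ and $\eta=36km\eps$.

The unit sphere of $H$ for $\|\cdot\|$ has dimension $k-2$ and lies in~$Q$. For small $\eps$, a packing of antipodal pairs of caps gives $nm$ points $s(x,l)$ of this sphere, for $x\in[n]$ and $l\in[m]$, such that $|\sca s{s'}|\leq1-\eta$ for any two of them. Here $n$ is at least a constant times $\eps^{-(k-2)/2}$. Let $\Omega$ be given by Lemma~\ref{lem:code}, and put $S_\omega=\{s(x,\omega_x)\mid x\in[n]\}$.

Both $\nu_\omega$ and $\mu_\omega$ draw one of the points $s$ and a sign uniformly. Under $\nu_\omega$, the posterior is $\pm(1+\eta)s/2$ if $s\in S_\omega$, and $\pm s/2$ otherwise. Under $\mu_\omega$, it is $\pm s/2$ if $s\in S_\omega$, and $\pm(1+\eta)s/2$ otherwise.

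For any agent $A$, the function $\chi_s(\tau)=\frac12\big(\varphi_A(\tau s)+\varphi_A(-\tau s)\big)$ is convex, even and nonnegative, and $\chi_s(1)\leq W_A$ by \eqref{eq:W}. Since $\frac{1+\eta}2=(1-\eta)\frac12+\eta$, we have
\[
0\leq\chi_s\big(\tfrac{1+\eta}2\big)-\chi_s\big(\tfrac12\big)\leq\eta W_A .
\]
For $\omega\neq\omega'$, the structure $\nu_{\omega'}$ can do better than $\mu_\omega$ only when $s\in S_\omega\cap S_{\omega'}$. This event has probability at most $\alpha/m$. So \eqref{eq:cross} holds with $\beta=\alpha\eta/m$, and $L\beta\leq3\eps$.

Finally, the function
\[
y\mapsto\frac12+\frac1{3k}\max\Big(0,\ \max_{s\in S_\omega}|\sca sy|-\frac12\Big)
\]
is the value function of an agent $A_\omega$, because $\sca sy=(ks|y)$ and $\|ks\|_\infty+\frac12\leq\frac{3k}2$. It equals $\frac12$ at the prior and on the support of $\mu_\omega$, since $(1+\eta)(1-\eta)<1$. Hence $\VoI_{A_\omega}(\mu_\omega)=0$, whereas $\VoI_{A_\omega}(\nu_\omega)=\eta/(6km)=6\eps$. As $6\eps>L\beta+(1+\beta)\eps$, condition \eqref{eq:diagonal} holds. Lemma~\ref{lem:crown} gives $\log N_L(\eps)\geq\alpha n$.
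\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BBY} E.~Bakaev, F.~Brunck and A.~Yehudayoff, \emph{Approximation depth of convex polytopes}, arXiv:2507.07779, 2025.

\bibitem{Blackwell} D.~Blackwell, \emph{Equivalent comparisons of experiments}, Ann. Math. Statist., 24 (1953), pp.~265--272.

\bibitem{Bronshtein76} E.~M. Bronshtein, \emph{$\eps$-entropy of convex sets and functions}, Siberian Math. J., 17 (1976), pp.~393--398.

\bibitem{Bronshtein78} E.~M. Bronshtein, \emph{Extremal convex functions}, Siberian Math. J., 19 (1978), pp.~6--12.

\bibitem{CGS} A.~Cabrales, O.~Gossner and R.~Serrano, \emph{Entropy and the value of information for investors}, Amer. Econ. Rev., 103 (2013), pp.~360--377.

\bibitem{CK} X.~Cheng and Y.~Kim, \emph{On the monotonicity of information measures}, arXiv:2404.15158, 2024.

\bibitem{DGKS} C.~Datta, R.~Ganardi, T.~V. Kondra and A.~Streltsov, \emph{Is there a finite complete set of monotones in any quantum resource theory?}, arXiv:2212.02473, 2022.

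\bibitem{DeLara} M.~De Lara, \emph{Increasing value of information implies separable utility}, arXiv:2510.11102, 2025.

\bibitem{DG} M.~De Lara and O.~Gossner, \emph{Payoffs-beliefs duality and the value of information}, SIAM J. Optim., 30 (2020), pp.~464--489.

\bibitem{DM} B.~Dushnik and E.~W. Miller, \emph{Partially ordered sets}, Amer. J. Math., 63 (1941), pp.~600--610.

\bibitem{EGJK} W.~Ehm, T.~Gneiting, A.~Jordan and F.~Kr\"uger, \emph{Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings}, J. R. Stat. Soc. Ser. B, 78 (2016), pp.~505--562.

\bibitem{FK} A.~Frankel and E.~Kamenica, \emph{Quantifying information and uncertainty}, Amer. Econ. Rev., 109 (2019), pp.~3650--3680.

\bibitem{GORSS} P.~Gopalan, P.~Okoroafor, P.~Raghavendra, A.~Shetty and M.~Singhal, \emph{Omnipredictors for regression and the approximate rank of convex functions}, arXiv:2401.14645, 2024.

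\bibitem{Gutierrez} C.~E. Guti\'errez, \emph{The Monge--Amp\`ere Equation}, Birkh\"auser, 2001.

\bibitem{Johansen} S.~Johansen, \emph{The extremal convex functions}, Math. Scand., 34 (1974), pp.~61--68.

\bibitem{KLST} R.~Kleinberg, R.~Paes Leme, J.~Schneider and Y.~Teng, \emph{U-calibration: forecasting for an unknown agent}, Conference on Learning Theory, 2023.

\bibitem{Kuramochi} Y.~Kuramochi, \emph{Infinite dimensionality of the post-processing order of measurements on a general state space}, arXiv:2111.14129, 2021.

\bibitem{Lehmann} E.~L. Lehmann, \emph{Comparing location experiments}, Ann. Statist., 16 (1988), pp.~521--533.

\bibitem{Moreau} J.-J. Moreau, \emph{Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France, 93 (1965), pp.~273--299.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica, 89 (2021), pp.~475--506.

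\bibitem{Ok} E.~A. Ok, \emph{Utility representation of an incomplete preference relation}, J. Econom. Theory, 104 (2002), pp.~429--449.

\bibitem{Persico} N.~Persico, \emph{Information acquisition in auctions}, Econometrica, 68 (2000), pp.~135--148.

\bibitem{Schervish} M.~J. Schervish, \emph{A general method for comparing probability assessors}, Ann. Statist., 17 (1989), pp.~1856--1879.

\bibitem{Shephard} G.~C. Shephard, \emph{Approximation problems for convex polyhedra}, Mathematika, 11 (1964), pp.~9--18.

\bibitem{Torgersen} E.~Torgersen, \emph{Comparison of Statistical Experiments}, Cambridge University Press, 1991.

\bibitem{Vaaler} J.~D. Vaaler, \emph{A geometric inequality with applications to linear forms}, Pacific J. Math., 83 (1979), pp.~543--553.

\bibitem{Whitmeyer} M.~Whitmeyer, \emph{Making information more valuable}, arXiv:2210.04418, 2022.

\end{thebibliography}

\end{document}
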